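# Characteristic-Dependent Information Inequalities for Finite Groups via Approximate Projective Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgroups of a finite group define random variables, and such variables generate the closure of the entropy region. For every prime $p$, we produce a linear inequality that holds in every finite group of order prime to $p$ and fails in an elementary abelian $p$-group. Combining the primes 2 and 3, we obtain a linear inequality in 1213 variables that holds in every finite solvable group and is not an information inequality. Hence, for 1213 or more variables, solvable groups do not generate the closed entropy cone. Each inequality is explicit except for one constant, which we do not compute. As an application, we give an index coding network whose capacity cannot be approached by group codes over solvable groups.

**Subject Classification:** 68P30, 94A17, 20D10

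## Introduction

Upper bounds on the capacity of a network come from inequalities satisfied by the entropies of its messages. For linear codes, some of these inequalities depend on the field. Blasiak, Kleinberg and Lubetzky obtained the first such inequalities from the Fano and non-Fano matroids [4], and Dougherty, Freiling and Zeger gave others [8]. Peña and Sarria [19] used complementary vector spaces to produce them for every finite or co-finite set of primes, and deduced that linear capacity can depend strongly on the characteristic.

Linear codes are a special case of codes built from groups. Let $G_1,\dots,G_n$ be subgroups of a finite group $G$, and let $\gamma$ be uniform in $G$. The *coset variables* $X_i=\gamma G_i$ satisfy
$$H(X_i:i\in I)=\log\Big[G:\bigcap_{i\in I}G_i\Big].$$
Chan and Yeung proved that these entropy vectors generate the same closed cone as all entropy vectors [6]. Their proof uses symmetric groups, and it is natural to ask which smaller classes suffice. Abelian groups do not, since they satisfy the Ingleton inequality [5]. Mao, Thill and Hassibi found explicit groups that violate it [15]. Paajanen showed that certain $p$-groups have the same entropy vectors as abelian groups [17], and Khazaei separated abelian groups from families of normal subgroups [12]. To our knowledge, it was not known whether solvable groups suffice, or even the $q$-groups for a single prime $q$.

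**Organization of the work and contributions.** In Section 1 we show that dependence on the characteristic extends from vector spaces to finite groups, with no bound on nilpotency class or derived length. Theorem 10 gives an inequality for all groups of order prime to $p$, and Corollary 11 gives one for each co-finite set of primes. Theorem 12, the main result, gives an inequality valid for all solvable groups that fails for general random variables.

The proof has three parts.

1. Variables whose entropies are close to the ranks of a projective geometry are linear on a large part of their support (Proposition 7). The exact case goes back to Matúš [16]. For general quasigroups, Gowers and Long obtain only a metric group [10].
2. An approximate representation of a finite group, in the rank metric, is close to a true one (Proposition 8). Related problems are treated in [11] for additive maps and in [3] for permutations.
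3. A group acting on the geometry therefore has a true representation of small dimension, and this bounds the part of its orbits that is prime to $p$ (Proposition 9).

In Section 2 we apply the inequalities to index coding networks.

## 1. Characteristic-dependent inequalities for finite groups

Let $p$ be a prime and $\mathbb F=\mathrm{GF}(p)$. Random variables take finitely many values, and logarithms are natural. The letter $C$ and the $O$-notation denote constants that depend only on $p$ and on parameters that have been fixed. We write $m_{p'}$ for the largest divisor of $m$ prime to $p$.

We use four published results.

- **(E)** An invertible $m\times m$ matrix over $\mathbb F$, $m\ge2$, is a product of $O(m^2/\log m)$ elementary matrices [1].
- **(M)** A finite subset $A$ of an $\mathbb F$-space with $|A+A|\le L|A|$ is covered by $(2L)^{O(1)}$ cosets of a subspace of size at most $|A|$ [9].
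- **(B)** Let $L\ge2$, and let $A,B$ be subsets of a group with sizes in $[n/L,Ln]$. Suppose $ab=a'b'$ has at least $n^3/L$ solutions with $a,a'\in A$ and $b,b'\in B$. Then there is a symmetric set $\mathcal H$, with $|\mathcal H^j|\le L^{O(j)}n$ for all $j\geq1$, a left translate of which contains $n/L^{O(1)}$ elements of $A$ [20, §5].
- **(P)** A group of order prime to $p$ acting faithfully on a finite $\mathbb F$-space $V$ has order at most $|V|^2$ [18].

A *configuration* on an $\mathbb F$-space $U$ is a family of random variables $X_u$, $u\in U$, with $X_0$ constant and $X_{\lambda u}=X_u$ for $\lambda\ne0$. It comes with a *side variable* $Z$, on which all entropies are conditioned. We write $H(S)$ for the entropy of $X_S=(X_u)_{u\in S}$. The *noise* is the maximum of $H(X_{u+v}\mid X_u,X_v)$. The configuration is:

- *$(h,\varepsilon)$-exact in rank $n$* if $|H(S)-h\operatorname{rk}S|\le\varepsilon$ whenever $\operatorname{rk}S\le n$, and *$(h,\varepsilon)$-exact* if this holds for all $S$;
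- *of type $(h,\nu,D)$* if $H(X_u)\le h$ for all $u$, the noise is at most $\nu$, and $H(B)\ge h\dim U-D$ for every basis $B$;
- *symmetric* if $H(S)$ is invariant under $\mathrm{GL}(U)$.

To *symmetrize* is to replace $X_u$ by $X_{gu}$, for an independent uniform $g\in\mathrm{GL}(U)$ that is added to $Z$. This preserves the type. The *defect* is the linear expression
$$\delta_p(X)=\sum_{u,v}H(X_{u+v}\mid X_u,X_v)+\sum_{B\text{ basis}}\Big(\sum_{u\in B}H(X_u)-H(B)\Big).$$
For a fixed $U=\mathbb F^k$ with $k\geq2$, every configuration is $(H(X_{e_1}),C\delta_p)$-exact.

We shall often use the Shannon inequality
$$H(Y\mid A'')\le H(Y\mid A)+H(Y\mid A')+I(A;A'\mid A'').\tag{1}$$
Also, if the noise is at most $\nu$, then (E) gives, for two bases $B,B'$ of a subspace of dimension $m\ge2$,
$$H(X_{B'}\mid X_B)\le C\nu m^2/\log m.\tag{2}$$

**Extending a configuration.** The first lemma is a one-shot extraction of common information (compare [14]). Its proof uses the exponential clocks of Li and El Gamal [13].

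**Lemma 1.** *Suppose that any two of $A,A',A''$ have mutual information at most $\delta$ given the third. After an independent variable is added to the side variable, there is a variable $Y$ such that*
$$H(Y\mid A),\quad H(Y\mid A'),\quad I(A;A'\mid Y),\quad |H(Y)-I(A;A')|$$
*are all at most $C(\delta+\delta^{1/4})$.*

*Proof.* By concavity we may assume that the side variable is constant. Let $R=(E_c)$ be independent standard exponential variables indexed by the values of $A''$. Let $P$ and $Q$ be the laws of $A''$ given $(A,A')$ and given $A$. Let $Y$ minimize $E_c/P(c)$. Then $(A,A',Y)$ has the law of $(A,A',A'')$.

Let $J$ be the position of $Y$ when the numbers $E_c/Q(c)$ are sorted increasingly. Given $Y=c$, the minimum $t$ is a standard exponential, and each other $E_{c'}$ exceeds $tP(c')$ by a standard exponential. Put $\rho=P(c)/Q(c)$, and let $\theta$ be the total variation distance between $P$ and $Q$. Then
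$$\mathbb E[J\mid Y=c,A,A']\le1+\sum_{c'}(\rho Q(c')-P(c'))_+\le\max(1,\rho)+\theta.$$
Hence $\mathbb E[\log J\mid A,A']\le D(P\|Q)+2\theta$. By Pinsker's inequality, $\mathbb E\log J\le\mu:=\delta+\sqrt{2\delta}$. Comparison with the law proportional to $j^{-s}$, where $s=1+\mu^{-1/2}$, gives $H(J)\le\mu+2\sqrt\mu$.

As $(A,R,J)$ determines $Y$, this bounds $H(Y\mid A,R)$. The same argument bounds $H(Y\mid A',R)$. Next,
$$I(A;A'\mid Y,R)\le I(A;A')+H(Y\mid A',R)-I(A;A'')\le\delta+H(Y\mid A',R).$$
The bound on $H(Y\mid R)$ follows from this and (1). Finally, replace $R$ by the finitely many orderings that it induces. ∎

The next lemma is a quantitative version of the three-line construction used by Yashfe [21].

**Lemma 2.** *Fix $n\ge2$. A configuration of dimension $K\ge3$ that is $(h,\varepsilon)$-exact in rank $n+2$ extends to one of dimension $2K-2$ that is $(h,C(\varepsilon+1))$-exact in rank $n$. The constant does not depend on $K$, and only independent variables are added to the side variable. If some old basis has entropy at least $Kh-d$, the extension can be chosen so that some new basis has entropy at least $(2K-2)h-2d-3\varepsilon$.*

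*Proof.* Let $T$ be spanned by two elements of the given basis. Take copies of the configuration on spaces $U_1,U_2$ with $U_1\cap U_2=T$, conditionally independent given $(X_T,Z)$. The union of the two bases satisfies the last assertion. Write $\approx$ for equality up to $C(\varepsilon+1)$.

If $M_i\le U_i$ and $\dim(M_i+T)\le n+2$, then
$$H(M_1\cup M_2)\approx h\dim(M_1+M_2).\tag{3}$$
The upper bound is submodularity. For the lower bound, adjoin $T$, use conditional independence, and note that $(M_1+M_2)\cap T=(M_1\cap T)+(M_2\cap T)$.

Call $z=x+y$ *new* if $x\in U_1\setminus T$ and $y\in U_2\setminus T$. For $t\in T$ put $N_t=(X_{x+t},X_{y-t})$. By (3), Lemma 1 applies to three of these variables with affinely independent indices. It gives $X_z$ with $H(X_z)\approx h$. At most two uses of (1) give $H(X_z\mid N_t)\approx0$ for every $t$. We use the same variable for the nonzero multiples of $z$.

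Let $z,z'$ be independent and span $\ell$. We claim that $H(X_z,X_{z'})\approx2h$. If neither is new, this is (3). If only $z$ is new, choose its decomposition with $x\notin\ell$ and apply (3).

If both are new, it suffices to choose $z=x+y$ and $z'=x'+y'$ with $x,x'$ independent modulo $\ell$. When $\ell\cap T=0$, each of $x,x'$ ranges over an affine plane modulo $\ell$, so this is possible. Otherwise $z'\in\lambda z+T$ and $x\notin\ell+T$, and we take $x'=\lambda x+t$ with $t\in T\setminus\ell$.

Next we claim that $H(\ell)\approx2h$. Take a linear map $\sigma:\ell\to U_1$ with $(1-\sigma)\ell\le U_2$. The variables on $\sigma\ell\cup(1-\sigma)\ell$ nearly determine $X_\ell$, and their indices span $\ell+\sigma\ell$. We may change $\sigma$ by any linear map $\ell\to T$.

The subspace $\ell_0=\sigma^{-1}(\ell+T)$ contains $\ell\cap T$. Arrange that $\sigma\ell_0\le\ell$. Choose $\sigma'$ equal to $\sigma$ on $\ell_0$, and such that $\sigma'-\sigma$ injects a complement of $\ell_0$ into $(\ell+T)/\ell$. Then $(\ell+\sigma\ell)\cap(\ell+\sigma'\ell)=\ell$, and (1) and (3) prove the claim.

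So the noise is $\approx0$, which gives the upper bound in rank $n$. A set of rank at most $n$ lies in some $M_1+M_2$ as in (3). Completing a basis of its span to a basis of $M_1+M_2$ gives the lower bound. ∎

**Improving a configuration.**

**Lemma 3.** *Take a configuration of dimension $K$ and type $(h,\nu,D)$, and a positive $\lambda\ge8D/K^2$. Symmetrize it. After conditioning on at most $2D/(K\lambda)$ basis points and restricting to the span of the others, we obtain a symmetric configuration of type $(h',\nu,D)$. In it, $H(X_u)=h'$ for $u\neq0$, and $H(S)\ge ih'-\lambda i^2$ for independent sets $S$ of size $i\le K/4$.*

*Proof.* The numbers $h_j=H(X_{e_{j+1}}\mid X_{e_1},\dots,X_{e_j})$ decrease, and $h-h_j\le2D/K$ for $j\le K/2$. Let $j$ minimize $h_j+\lambda j$ in this range. Then $j\le2D/(K\lambda)\le K/4$, and $h_{j+i}\ge h_j-\lambda i$ for $i\le K/4$. Condition on the first $j$ points and put $h'=h_j$. ∎

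**Lemma 4.** *For each $\nu_*>0$ there are $m_0$ and $C_0$ with the following property. Let $X$ be symmetric, of dimension $K\ge2m_0$ and type $(h,\nu,D)$, with $\nu\ge\nu_*$. Suppose that $H(S)\ge|S|(h-\nu)$ for independent sets of size at most $m_0$.*

*Then some subspace of codimension at most $m_0$ carries a configuration $Y$ of type $(h',\nu/2,D+C_0K\nu)$, with $h'\le h+C_0\nu$ and $H(X_u\mid Y_u)\le C_0\nu$. Its side variable consists of $Z$, some variables of $X$ on a complement of that subspace, and independent variables.*

*Proof.* Fix a small $\delta>0$ and then a large even $d$. Take independent vectors $e_1,\dots,e_d,v_1,\dots,v_d$. Put $P=\langle e_1,\dots,e_d\rangle$ and $O=\{v_i,v_i+e_i:i\le d\}$.

*Claim.* If $m_0$ is large, there are:

- subspaces $W<R\le P$ with $\dim R/W=2$;
- subspaces $L'\le L''$, independent of $\langle O\rangle$, such that $U_0=\langle O\rangle+L''$ has dimension at most $m_0$;
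- a number $b$ with $|b-h|\le Cd^2\nu$;

for which the following holds. Put $A_x=X_{W+\langle x\rangle+L'}$ and $A_{x,y}=X_{W+\langle x,y\rangle+L'}$, and condition on $X_O$ and $X_{W+L''}$. Let $x,y$ be independent modulo $U_0$, and let $r,r'\in R$ be independent modulo $W$. Then, up to errors $C\delta\nu$ with $C$ depending only on $p$,
$$\begin{aligned}I(A_x;A_{x+r})&=b,&I(A_x;A_{x+r}\mid A_{x+r'})&=0,\\ I(A_x;A_y)&=0,&I(A_{x,y};A_{x+r,y+r'})&\le2b.\end{aligned}\tag{4}$$

*Proof of the claim.* Suppose there are counterexamples with $m_0\to\infty$. For each finite set $S$ of vectors, $(H(S)-h\operatorname{rk}S)/\nu$ is bounded. Along a subsequence it converges to a number $e(S)$, for every finite subset $S$ of a space of countable dimension.

From now on write $H(S)=h\operatorname{rk}S+e(S)$, where $h$ is a symbol larger than every real number. This function satisfies the Shannon inequalities and is invariant under injective linear maps. It suffices to prove (4) for it, with $\nu=1$. Indeed, the coefficients of $h$ agree on the two sides of each relation, so the relations pass back to late terms of the sequence.

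If $x\notin\langle S\rangle$, compare $x$ with $t$ vectors independent modulo $\langle S\rangle$. This gives $tH(x\mid S)\ge(t+\operatorname{rk}S)(h-1)-H(S)$. Letting $t\to\infty$, we get $H(x\mid S)\ge h-1$.

Let $L=\bigcup L_j$, with $L_j$ increasing and $\dim L_j=j$, be independent of $\langle O,x,y\rangle$. For $M\le P$, the decreasing limit $f(M)=\lim_jH(O\mid M+L_j)$ therefore exists. By the last bound and (2),
$$|f(M)-(2d-\dim M)h|\le Cd^2/\log d.\tag{5}$$
We need two facts, both proved by a device from the theory of exchangeable arrays (see [2]).

(a) Let $S$ be finite, and let $M,N\le\langle O,x,y\rangle$, with $N$ independent of $\langle S\rangle+M+L$. Then $H(S\mid M+N+L_j)$ and $H(S\mid M+L_j)$ have the same limit. Indeed, a linear map fixing $S$ and $M+L_j$ moves $N$ onto a complement of $L_j$ in $L_{j+\dim N}$.

(b) Let $W\le P$ and $r\in P\setminus W$. Put $S_j=(W+\langle x\rangle+L_j)\cup(W+\langle x+r\rangle+L_j)$. Then $\lim H(O\mid S_j)\le f(W+\langle r\rangle)$.

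To see this, project $P$ onto $W+\langle r\rangle$, say $e_i\mapsto w_i+\lambda_ir$. Send $v_i$ to $\lambda_ix$, and fix $x$ and $L_j$. This projection sends $O$ into $S_j$. Add to it an injection of its kernel into a complement of $L_j$ in $L_{j+2d}$. The resulting injective map fixes $S_j$ and $S=W+\langle r\rangle+L_i$, for $i\le j$, and it sends $O$ into $S_{j+2d}$. Hence
$$I(S;O\mid S_j)\le H(S\mid S_j)-H(S\mid S_{j+2d})\longrightarrow0.$$
So $\lim H(O\mid S_j)\le H(O\mid S)$. Now let $i\to\infty$.

Take $L'=L_i$ and $L''=L_j$, with $i$ large and then $j$ large. Condition on $X_{W+L''}$, but not yet on $O$. By (a), the four informations in (4) are at most $\delta$. By (a) and (b), the entropy of $O$ is:

- within $\delta$ of $f(W)$, given in addition nothing, any one of the variables in (4), or the pair $A_x,A_y$;
- within $\delta$ of $f(W+\langle r\rangle)$, given $A_x$ and $A_{x+r}$;
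- at least $f(R)$, given all the variables in (4).

Now use the identity
$$I(A;A'\mid A'',O)-I(A;A'\mid A'')=H(O\mid A,A'')+H(O\mid A',A'')-H(O\mid A,A',A'')-H(O\mid A'').$$
Up to $C\delta$, the first information in (4) equals $f(W)-f(W+\langle r\rangle)$. The third is $0$, and the fourth is at most $f(W)-f(R)$. The second is at most $s(r',r-r')$, where
$$s(r,r')=f(W+\langle r\rangle)+f(W+\langle r'\rangle)-f(W)-f(R).$$
Since this holds for every $\delta$, we have $s\ge0$.

Let $F(m)$ be the mean of $f(W)-(2d-m)h$ over the subspaces $W\le P$ of dimension $m$. The mean of $s$ for $\dim W=m-1$ is $s_m=2F(m)-F(m-1)-F(m+1)$. By (5),
$$\sum_{m=1}^{d-1}\min(m,d-m)\,s_m=2F(d/2)-F(0)-F(d)\le Cd^2/\log d.$$
So some $W<R$ has all $s(r,r')\le C/\log d\le\delta$. As $R/W$ has at least three one-dimensional subspaces, each $f(W+\langle r\rangle)$ is within $2\delta$ of $(f(W)+f(R))/2$. The claim follows with $b=(f(W)-f(R))/2$.

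We now construct $Y$ on a complement of $U_0$. Fix $r,r'$ as in the claim. For one vector $u$ on each line, apply Lemma 1 to $A_u,A_{u+r},A_{u+r'}$. Its hypothesis follows from (4) and symmetry. Call the result $Y_u$.

Up to errors $C(\delta\nu+(\delta\nu)^{1/4})$, we have $H(Y_u)=b$. By (1), $Y_u$ is determined by $A_{u+r''}$ for every $r''\in R$, up to the same error. This property does not depend on the vector chosen on the line.

For independent $x,y$, the triple $Y_x,Y_y,Y_{x+y}$ is thus nearly determined by each of $A_{x,y}$ and $A_{x+r,y+r'}$. By (1) and (4), its entropy is at most $2b$, while $H(Y_x,Y_y)=2b$, again up to the same error. So the noise is at most $\nu/2$ if $\delta$ is small in terms of $\nu_*$.

Finally, $X_O$ determines $X_r$ up to $2d\nu$. Therefore
$$H(X_u\mid Y_u)\le H(X_u\mid A_{u+r})+I(A_u;A_{u+r}\mid Y_u)\le C\nu.$$
Together with $H(U_0)\le h\dim U_0+C\nu$, this gives the bound on the entropy of bases. ∎

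**From entropies to vector spaces.** The next lemma treats errors that are small in absolute terms. It is of the same kind as Levi's theorem on almost associative operations (see [10]).

**Lemma 5.** *Fix $k$, and let $m=k+6$. There is $\eta>0$ with the following property. Take a configuration on $\mathbb F^m$ with constant side variable and noise at most $\eta$. Suppose that $\sum_{u\in S}H(X_u)-H(S)\le\eta$ for all independent $S$.*

*Then there are a finite $\mathbb F$-space $V$ and partial injections $\varphi_u$ into $V$ such that, with probability at least $3/4$, the map $u\mapsto\varphi_u(X_u)$ is defined and linear on $\mathbb F^k$.*

*Proof.* Here $o(1)$ refers to $\eta\to0$, and "usually" means with probability $1-o(1)$. The variables on an independent set are within $o(1)$ of independent in total variation. For each triple on a line, fix a decoder that usually recovers the third variable from the other two.

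Let $U'\supseteq\mathbb F^k$ be a hyperplane, and call the points of one nontrivial coset of $U'$ *vertices*. An *edge* from $v$ to $w$ is labelled by a value $y$ of $X_{w-v}$. The decoder gives a map $T_{vw}^y$ from values of $X_v$ to values of $X_w$. Two such maps are *close* if they usually agree.

By Markov's inequality, a label is usually *good*. This means that the following hold for both orientations of the edge, with errors $o(1)$.

- $T_{vw}^y$ carries the law of $X_v$ to that of $X_w$, and $T_{wv}^y$ inverts it.
- The decoder recovers $y$ from $X_v$ and $T_{vw}^yX_v$.
- For each vertex $o$ off the line $vw$, a map $t\mapsto t'$ carries the law of $X_{v-o}$ to that of $X_{w-o}$, and $T_{vw}^yT_{ov}^t$ is usually close to $T_{ow}^{t'}$.

Consider paths of at most four good edges. For any two of them there is a vertex $o$ off all their lines. For such a path $W$ from $v$ to $w$, the map $WT_{ov}^t$ is usually close to $T_{ow}^{W(t)}$, where $W(t)$ has nearly the law of $X_{w-o}$. Hence $W$ is close to a good path of two edges through $o$.

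Suppose that two paths $W,W'$ with the same ends agree with probability at least $1/2$. Then $W(t)=W'(t)$ with probability at least $1/2-o(1)$, so the paths are close. Therefore the classes of good paths with at most two edges form a finite connected groupoid.

Identify its morphism sets with one group $V$, compatibly with composition. A good label gives an element $g_{vw}(y)\in V$, injectively in $y$. Take non-collinear $o,v,w$. Every morphism from $v$ to $w$ is represented by a path whose lines avoid $o$. So every left translate of the law of $g_{ov}$ is within $o(1)$ of the law of $g_{ow}$. Averaging shows that $g_{ow}$ is nearly uniform.

Label all edges by one sample of $X$. Two short paths from $v$ with the same end usually agree at $X_v$, which is nearly independent of $X_{U'}$. So they usually give the same element of $V$.

A parallelogram with directions $b,c$ thus gives $\beta'\alpha=\alpha'\beta$, where $\alpha,\alpha'$ depend on $X_b$ and $\beta,\beta'$ on $X_c$. Two independent values of $X_b$ give $\alpha_1'^{-1}\alpha_2'=\beta\alpha_1^{-1}\alpha_2\beta^{-1}$. Hence the nearly uniform element $\alpha_1^{-1}\alpha_2$ is usually central, and $V$ is abelian.

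Now $\alpha'-\alpha=\beta'-\beta$ is usually constant. So any two edges with direction $b$ usually differ by a constant. Going around the cycle $v,v+b,\dots,v+pb$ shows that $p\,g_{v,v+b}$ is usually constant, whence $pV=0$.

Put $\varphi_b=g_{v,v+b}$ and $\varphi_0=0$. Each $\varphi_b(X_b)+\varphi_c(X_c)-\varphi_{b+c}(X_{b+c})$ is usually constant. Subtracting the values at one sample where all these relations hold finishes the proof. ∎

**Lemma 6.** *Fix $k\ge2$, and let $L\ge2$. Suppose that $\mathcal L\subseteq\operatorname{Hom}(\mathbb F^k,V)$ has at least $n^k/L$ members, which take at most $Ln$ values at each vector. Then there is a subspace $W$ with $|W|\le L^Cn$ such that at least $L^{-C}|\mathcal L|$ members are congruent modulo $W$.*

*Proof.* Discard the members whose value at $e_1$ is shared by fewer than $|\mathcal L|/(2Ln)$ members. There remain $n^2/L^C$ pairs $(\Lambda e_1,\Lambda e_2)$, with at most $Ln$ sums. By (B) and (M), a coset of a subspace $W$ of the stated size contains $n/L^C$ of the remaining values $\Lambda e_1$.

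Let $\Lambda$ be uniform among the members with these values, and let $\pi$ be reduction modulo $W$. For $i\ge2$,
$$\log(Ln)\ge H(\Lambda(e_1+e_i))\ge H(\pi\Lambda e_i)+H(\Lambda e_1\mid\Lambda e_i)\ge H(\pi\Lambda e_i)+\log n-C\log L.$$
Thus $H(\pi\Lambda)\le C\log L$. Take the most likely value of $\pi\Lambda$. ∎

**Proposition 7.** *Fix $k\ge3$. Let $X$ be an $(h,\varepsilon)$-exact configuration on $\mathbb F^k$, with $\varepsilon\ge1$ and constant side variable. Suppose that $X$ is uniform on its support $S$, and that each $X_u$ is uniform on its support.*

*Then there are $S'\subseteq S$ with $|S'|\ge e^{-C\varepsilon}|S|$, an $\mathbb F$-space $V$ with $\log|V|\le h+C\varepsilon$, and partial injections $\varphi_u$ into $V$, such that $u\mapsto\varphi_u(x_u)$ is defined and linear for each $x\in S'$.*

*Proof.* Fix $\nu_*\le1$ much smaller than the number $\eta$ of Lemma 5. Take $m_0,C_0$ from Lemma 4, and put
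$$C_1=1+2C_0,\qquad C_2=32C_1m_0,\qquad\tau_*=\nu_*/C_2.$$
Fix $s=2^q\ge16C_2$, and then a large $K\equiv2\pmod s$. By Lemma 2, $X$ extends to a configuration of dimension $K$ and type $(h',K\tau,K^2\tau)$, with $\tau=C\varepsilon$. We shall halve $\tau$ repeatedly, in two steps. The first parameter of the type may change at each step.

*Step A.* Put $\nu_i=2^{-i}K\tau$. For $i=0,1,\dots$, while $\nu_i\ge\max(\nu_*,C_2\tau)$, apply Lemma 3 with $\lambda=\nu_i/m_0$, and then apply Lemma 4.

The third parameter stays below $C_1K^2\tau$. As long as the dimension is at least $K/2$, the lemmas apply, and round $i$ loses at most $5C_1m_02^i$ dimensions. Since $2^i\le K/C_2$, the total loss is less than $K/2$.

Apply Lemma 3 once more, with $\lambda=C_2\tau$. We obtain a configuration with noise at most $\max(\nu_*,C_2\tau)$ and, for some $h''$,
$$H(X_u)=h''\quad(u\neq0),\qquad H(B)\ge ih''-C_2\tau i^2\tag{6}$$
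for independent sets $B$ of size $i\le K/8$. If $\tau\le\tau_*$, we stop here.

*Step B.* Restrict to dimension $K_0=(K-2)/s+2\le2K/s$. By (6), the restriction is $(h'',C_s(\tau+1))$-exact in rank $2q+2$, where $C_s$ denotes constants independent of $K$. Apply Lemma 2 $q$ times.

The result has dimension $K$ and noise at most $C_s(\tau+1)$. One basis has entropy at least $Kh''-4C_2\tau K^2/s-C_s(\tau+1)$. By (2), the result has a type with third parameter
$$4C_2\tau K^2/s+C_s(\tau+1)K^2/\log K.$$
Since $\tau\ge\tau_*$, a large enough $K$ makes this at most $K^2\tau/2$, and makes the noise at most $K\tau/2$. We return to Step A with $\tau/2$.

*Comparison with $X$.* A *frame* is the restriction of a configuration to an embedded copy of $\mathbb F^k$. A *link* from a frame $(X,Z_X)$ to a frame $(Y,Z_Y)$ is a coupling together with a variable $Z$ that determines $Z_X$ and $Z_Y$. Its cost is
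$$I(X;Z\mid Z_X)+\sum_u\big(H(X_u\mid Y_u,Z)+H(Y_u\mid X_u,Z)\big).$$
Joining two links independently over their common frame gives a link whose cost is at most the sum of the two costs.

Every configuration met while $\tau$ is being halved is exact with error $C\tau$, where $C$ now depends on $K$. Two of its frames $\iota,\iota'$ with independent images are linked at cost $C\tau$, by conditioning on the variables on $(\iota-\iota')\mathbb F^k$. Any two frames are linked through a third. Symmetrization and Lemmas 2, 3 and 4 therefore each link an old frame to a new one at cost $C\tau$. Summing the geometric series, we link $X$ to a frame $Y$ of the final configuration at cost $C\varepsilon$.

By (6) and Markov's inequality, Lemma 5 applies given $Z_Y$, with probability at least $3/4$. So with probability at least $1/2$, the frame $Y$ is an injective relabelling of a linear map $\Lambda$. Condition on this event and on a suitable value of $Z$. Then $\log|S|-H(X)$ and all the entropies $H(X_u\mid\Lambda u)$ and $H(\Lambda u\mid X_u)$ are at most $C\varepsilon$.

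By Markov's inequality, for some $L=e^{C\varepsilon}$, the sample $(x,\Lambda)$ satisfies
$$\Pr(x)\le L/|S|,\qquad\Pr(x_u\mid\Lambda u)\ge1/L,\qquad\Pr(\Lambda u\mid x_u)\ge1/L\quad\text{for all }u$$
with probability at least $1/2$. For each $u$, the pairs $(x_u,\Lambda u)$ obeying the last two bounds form a bipartite graph of degree at most $L$. This graph is a union of at most $L$ matchings. The most likely choice of one matching for each $u$ gives the maps $\varphi_u$ and the set $S'$.

Finally, apply Lemma 6 with $n=e^h$ and subtract a fixed linear map. This reduces $V$ to the stated size. ∎

**Approximate representations.**

**Proposition 8.** *Let a finite group $G$ act freely on a finite probability space $\mathcal Y$, preserving the measure. Let $\dim V_0=n$, and let $A:\mathcal Y^2\to\mathrm{GL}(V_0)$ be $G$-invariant. Suppose that, for independent $y,y',y''$,*
$$\mathbb E\operatorname{rank}\big(A(y,y')A(y',y'')-A(y,y'')\big)\le\varepsilon.$$
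*Then there are a representation $\sigma$ of $G$ on a space $V'$ with $\dim V'\le n+C\varepsilon$, and linear maps $P_y:V_0\to V'$, such that*
$$P_{gy}=\sigma(g)P_y,\qquad\mathbb E\dim\ker P_y\le C\varepsilon,\qquad\mathbb E\operatorname{rank}\big(P_yA(y,y')-P_{y'}\big)\le C\varepsilon.$$

*Proof.* Choose $y_0,y_1\in\mathcal Y$ and $g_0\in G$ at random. Put $a_g^0=A(y_0,gy_1)$ and $M_d=(a^0_{g_0})^{-1}a^0_{g_0d}$. By invariance,
$$(a^0_g)^{-1}a^0_{gd}=A(g^{-1}y_0,y_1)^{-1}A(g^{-1}y_0,dy_1).$$
Two uses of the hypothesis replace $g^{-1}y_0$ here by an independent point, at mean rank cost $2\varepsilon$. So we can fix the choices in such a way that $a_g^0M_d-a^0_{gd}$ has mean rank $O(\varepsilon)$. We can also require the hypothesis, with $O(\varepsilon)$ in place of $\varepsilon$, for the triples $(y_0,gy_1,y)$ and $(y_0,y,y')$.

A *system* consists of a space $V$, subspaces $\Gamma(g,h)\le V\oplus V$ depending only on $g^{-1}h$, and maps $a_g:V\to V_0$ and $b_g:V_0\to V$. Put $e(g,h)=\{a_gv-a_hv':(v,v')\in\Gamma(g,h)\}$. With $g,h$ independent and uniform, define
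$$\begin{aligned}\alpha&=\mathbb E\dim e(g,h),&\beta&=\mathbb E\operatorname{codim}\{w:(b_gw,b_hw)\in\Gamma(g,h)\},\\ \Delta&=\mathbb E\operatorname{rank}\big(a_gb_h-a_g^0(a_h^0)^{-1}\big),&x&=\dim V-n+2\Delta.\end{aligned}$$
Note that $x\ge\Delta+\mathbb E\dim\ker a_g$.

We start with $V=V_0$, $a_g=a_g^0$, $b_g=a_g^{-1}$ and $\Gamma(1,d)=\{(M_dv,v)\}$. Then $x=0$ and $\alpha,\beta=O(\varepsilon)$. For $j=0,1,\dots$, we perform three operations, with $r=10^52^j$ and $w=r^32^j$.

*Deletion.* Let $N\le V$ maximize $\dim N-w\,\mathbb E\dim a_gN$. Then $\mathbb E\dim a_gN\le\dim N/w$, and so $\dim N\le2x$.

Let $N_d$ be the set of $v'$ such that $(v,v')\in\Gamma(1,d)$ for some $v\in N$. We have $a_{gd}N_d\le a_gN+e(g,gd)$. Maximality therefore gives
$$\mathbb E\dim\big((N+N_d)/N\big)\le w\,\mathbb E\dim a_gN_d\le\dim N+w\alpha.$$
Pass to $V/N$, after changing $a_g$ by a map with image $a_gN$ so that it vanishes on $N$. The new relations have mean dimension at most the old $\dim V$ plus $w\alpha$. Also, $\beta$ does not increase, $\Delta$ increases by at most $2x/w$, and $\alpha$ becomes at most $\alpha_1=\alpha+4x/w$.

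*Verification.* Choose $s,t_1,t_2\in G$ at random, and take $\Gamma(1,s)$ as the new space. Write $(g_1,\dots,g_4)=(g,gs,h,hs)$. The new relation $\Gamma'(g,h)$ consists of the pairs $((v_1,v_2),(v_3,v_4))$ with this property: for $l=1,2$, some $v$ satisfies $(v_i,v)\in\Gamma(g_i,gt_l)$ for all $i$.

Let $b'_g$ agree with $(b_g,b_{gs})$ wherever this lies in $\Gamma(1,s)$. Then $\beta'\le10\beta$ on average.

Let $D(z)$ be the image of $\bigoplus_ie(g_i,z)$ in $V_0^4$ modulo the diagonal. On $\Gamma'(g,h)$, the tuple $(a_{g_i}v_i)_i$ lies in $D(gt_1)\cap D(gt_2)$.

For independent uniform $z_1,z_2,\dots$, the mean dimension of $D(z_1)+\dots+D(z_q)$ is concave in $q$, with slopes in $[0,4\alpha_1]$. Consider its second differences. For some $q<r$, the space $D(gt_1)\cap D(gt_2)$ has mean dimension at most $4\alpha_1/r$ modulo that sum.

Put $E(g)=\sum_{i\le q}e(g,z_i)$, which has mean dimension at most $r\alpha_1$. The same argument gives a sum $U$ of fewer than $r^2$ random spaces $E(g')$ with the following property. If $\pi$ is a projection with kernel $U$, then $\pi E(g)\cap\pi E(gs)$ has mean dimension at most $\alpha_1/r$.

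Choose a projection $n_g$ onto $\pi E(g)$ that maps $\pi E(gs)$ into this intersection. Put
$$a'_g(v_1,v_2)=\pi a_gv_1-n_g(\pi a_gv_1-\pi a_{gs}v_2).$$
If $\pi a_{g_i}v_i\in u+\pi E(g_i)$ for $i=1,2$, then $a'_g(v_1,v_2)-u$ lies in the intersection. Thus $\alpha'\le6\alpha_1/r$ on average. The mean increase in $\Delta$ is at most $\beta+2r^3\alpha_1$.

*Duality.* Dualize $V$ and $V_0$. Replace each relation $\Gamma$ by $\{(f,f'):f(v)=f'(v')\text{ for all }(v,v')\in\Gamma\}$. Interchange the transposes of $a_g$ and $b_g$, and replace $a_g^0$ by its inverse transpose. This interchanges $\alpha$ and $\beta$, and preserves $\Delta$ and $x$.

Put $\Phi_j=x+w(6\alpha+1000\beta)$. The next value of $w$ is $16w$. So, on average,
$$\begin{aligned}\Phi_{j+1}&\le x+w\alpha+2(2x/w+\beta+2r^3\alpha_1)+16w(60\beta+6000\alpha_1/r)\\&\le(1+24\cdot2^{-j})\Phi_j.\end{aligned}$$
Fix the random choices so that this holds. Then $\Phi_j=O(\varepsilon)$ for all $j$. Since $\alpha$ and $\beta$ are multiples of $|G|^{-2}$, both vanish at some even stage. At that stage $\Delta=O(\varepsilon)$ and $\dim V\le n+O(\varepsilon)$.

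Let $L$ be the space of families $(v_g)$ with $(v_g,v_h)\in\Gamma(g,h)$ for all $g,h$. The group $G$ acts on it by translation. The maps $a(v)=a_gv_g$, which does not depend on $g$, and $b(u)=(b_gu)_g$ are well defined.

Let $V'$ be the quotient of $L$ by the largest submodule of $\ker a$, and let $\sigma$ be the action on it. This submodule contains all families with $v_1=0$, so $\dim V'\le\dim V$. Moreover, $a\sigma(gh^{-1})b=a_gb_h$.

Fixing a suitable $h$, we get a map $B:V_0\to V'$ such that $a\sigma(g)B-a_g^0$ has mean rank $O(\varepsilon)$. In particular, $\dim\ker a=O(\varepsilon)$ on $V'$.

Choose a random equivariant map $y\mapsto g_y$ from $\mathcal Y$ to $G$, and put $P_y=\sigma(g_y)BA(g_yy_1,y)$. For some choice, $aP_y-A(y_0,y)$ has mean rank $O(\varepsilon)$. Both remaining estimates follow. ∎

**Inequalities using a projective geometry as a guide.** We now consider subgroups $G_u$ indexed by the points of $\mathrm{PG}(k-1,p)$, with $G_0=G$. Their coset variables form a configuration $X$ on $\mathbb F^k$.

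Recall that $G$ is *$p$-solvable* if each composition factor is a $p$-group or has order prime to $p$. This class is closed under subgroups, quotients and direct products, and its members have Hall $p'$-subgroups.

**Proposition 9.** *For each $k\ge3$ there is a constant $C$ such that, for every finite $p$-solvable group $G$ and all subgroups $G_u$,*
$$\log\,[G_{e_1}\cap G_{e_2}:G_{e_1}\cap\dots\cap G_{e_k}]_{p'}\le2H(X_{e_1})+C\delta_p(X).$$

*Proof.* Put $h=H(X_{e_1})$. The configuration is $(h,\varepsilon)$-exact with $\varepsilon=C\delta_p+1$. It suffices to prove the bound $2h+O(\varepsilon)$, since passing to large direct powers of $G$ removes the additive constant.

The group $G$ acts transitively on the support $S$. Take $S'$, $V$ and $\varphi_u$ from Proposition 7. Call $y\in G$ a *chart*. Its domain is $yS'$, and on that domain it gives the linear map $\Lambda^y(x):u\mapsto\varphi_u(y^{-1}x_u)$. Put $T=\langle e_1,e_2\rangle$, and let $S_T$ be the support of $X_T$.

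*Transition maps.* Fix charts $y,y'$. Consider a subset of the intersection of the projections of their domains to $S_T$, and let $\tau$ be its density in $S_T$. Apply Lemma 6 to the maps $(\Lambda^y,\Lambda^{y'}):T\to V\oplus V$, with $L=e^{C\varepsilon}/\tau$.

Both projections of the resulting subspace have size at least $L^{-C}|V|$. So it has a subspace of index at most $L^C$ that lies in the graph of some $A\in\mathrm{GL}(V)$. Hence the subset contains a *piece*, of density at least $L^{-C}$ in $S_T$, on which $\Lambda^ye_1-A\Lambda^{y'}e_1$ is constant.

Removing such pieces one at a time partitions the intersection. Make the choices for the pairs $(1,y')$ and translate them by $G$. We obtain a piece index $J$ and a matrix $A(y,y')$, both functions of $(y,y',x_T)$ and both invariant under $G$.

Let $\mu_j$ be the density of piece $j$, and let $\tau_j$ be the density remaining before its removal. For some constant $c>0$, we have $\mu_j^{-c}\le e^{C\varepsilon}\tau_j^{-1/2}$. Hence $\sum_j\mu_j^{1-c}\le2e^{C\varepsilon}$.

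Take any law on the intersection, with divergence $D$ from the uniform law on $S_T$. Gibbs' inequality gives $H(J)\le(1-c)\mathbb E\log(1/\mu_J)+C\varepsilon$. Also, $\mathbb E\log(1/\mu_J)\le H(J)+D$. Therefore $H(J)\le C(D+\varepsilon)$.

Given $X$, choose charts $z,z'$ independently and uniformly among those whose domain contains $X$. Choose further charts $y,y',y''$ independently from the law of $z$ given $X_T$. Each chart has mutual information $O(\varepsilon)$ with $X$. If $\Xi$ consists of these charts and the piece indices of their pairs, then $I(\Xi;X)=O(\varepsilon)$.

For any three of the charts, say $y,y',y''$, the vector
$$\big(A(y,y')A(y',y'')-A(y,y'')\big)\Lambda^{y''}e_1$$
is a function of $\Xi$. But $H(\Lambda^{y''}e_1\mid\Xi)\ge\log|V|-O(\varepsilon)$. So the matrix in parentheses has mean rank $O(\varepsilon)$.

Put $\Theta=\Lambda^z-A(z,z')\Lambda^{z'}$. Given $\Xi$, the vector $\Theta e_1$ is constant. So for $i\ge2$, the variable $X_{e_1+e_i}$ determines both $\Theta e_i$ and $\Lambda^z(e_1+e_i)$. It follows that
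$$h+\varepsilon\ge H(\Theta e_i\mid\Xi)+H(\Lambda^ze_1\mid X_{e_i},\Xi)\ge H(\Theta e_i\mid\Xi)+h-O(\varepsilon).$$
The same argument works with $\Xi$ reduced to $z,z'$ and their piece index. Thus $H(\Theta\mid z,z',X_T)=O(\varepsilon)$.

*A true representation.* From now on, condition on $X_T=(G_u)_{u\in T}$. By invariance, the preceding rank estimates and the last entropy estimate are unchanged. Now $X$ is uniform on an orbit $F$ of the group $G^0=\bigcap_{u\in T}G_u$.

Apply Proposition 8 to the action of $G^0$ on the charts. We obtain $\sigma$, $V'$ and $P$, with $\log|V'|\le h+O(\varepsilon)$. The pairs $(y,z)$ and $(y,z')$ are independent pairs. Passing through $y$ therefore shows that $P_zA(z,z')-P_{z'}$ has mean rank $O(\varepsilon)$.

Put $\Psi(x,z)=P_z\Lambda^z(x)$, an element of $M=\operatorname{Hom}(\mathbb F^k,V')$. Then
$$\Psi(gx,gz)=\sigma(g)\Psi(x,z),\qquad H\big(\Psi(X,z)-\Psi(X,z')\mid z,z'\big)=O(\varepsilon).\tag{7}$$

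*The kernel.* Let $N=\ker\sigma$, and let $Q$ be a Hall $p'$-subgroup of $N$. We show that some $Q$-orbit in $F$ has size $e^{O(\varepsilon)}$.

Condition on the $Q$-orbits of $X,z,z'$, with representatives $x_0,z_0,z_0'$. Write $X=qx_0$, $z=q_1z_0$ and $z'=q_2z_0'$, with $q$ uniform among the possible choices. Then $q$, $a=q_1^{-1}q$ and $b=q_2^{-1}q$ are independent. They are uniform on $Q$, on $\mathcal A=\{a:ax_0\in z_0S'\}$ and on $\mathcal B=\{b:bx_0\in z_0'S'\}$, respectively.

By (7), $\Psi(X,z)=f(a)$ and $\Psi(X,z')=f'(b)$ for some functions $f,f'$. The mean of $\log(|Q|/|\mathcal A|)$ is a conditional mutual information bounded by the original $I(X;z)$, and likewise for $\mathcal B$. We can thus choose the orbits so that
$$\log\frac{|Q|}{|\mathcal A|},\qquad\log\frac{|Q|}{|\mathcal B|},\qquad\dim\ker P_{z_0},\qquad H\big(f(a)-f'(b)\mid ab^{-1}\big)$$
are all $O(\varepsilon)$.

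In the group $Q\times M$, the element $(a,f(a))(b,f'(b))^{-1}$ has entropy at most $\log|Q|+O(\varepsilon)$. So (B) applies to the graph of $f$ and the inverse of the graph of $f'$, with $n=|Q|$ and $L=e^{O(\varepsilon)}$.

The resulting set $\mathcal H$ projects onto at least $e^{-O(\varepsilon)}|Q|$ elements of $Q$. The $p$-th power map is a bijection on $Q$ and is zero on $M$. Hence $\mathcal H^p$ contains at least $e^{-O(\varepsilon)}|Q|$ elements of $Q\times0$. Since $|\mathcal H^{p+1}|\le e^{O(\varepsilon)}|Q|$, the projection of $\mathcal H$ to $M$ has size $e^{O(\varepsilon)}$.

So $f$ is constant on at least $e^{-O(\varepsilon)}|Q|$ elements. They carry $x_0$ to at least $e^{-O(\varepsilon)}|Qx_0|$ distinct points of $z_0S'$. On that set, $\Psi(\cdot,z_0)$ is at most $|\ker P_{z_0}|^k$-to-one. Therefore $|Qx_0|\le e^{O(\varepsilon)}$.

*Counting.* The $N$-orbits in $F$ have equal size, and the $p'$-part of this size is at most $|Qx_0|$. Their number divides $|G^0/N|$. By (P), applied to a Hall subgroup, $|G^0/N|_{p'}\le|V'|^2$. Hence $\log|F|_{p'}\le2h+O(\varepsilon)$.

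The index in the statement divides $[G_{e_1}\cap G_{e_2}:G^0]\,|F|$, and the first factor is $e^{O(\varepsilon)}$. ∎

**Theorem 10.** *For each prime $p$ there is a constant $C_p$ such that coset variables indexed by $\mathrm{PG}(4,p)$, in any finite group of order prime to $p$, satisfy*
$$H(X_{e_1})\le C_p\,\delta_p(X).$$
*The inequality fails in an elementary abelian $p$-group.*

*Proof.* The index in Proposition 9 equals its $p'$-part, and its logarithm is at least $3H(X_{e_1})-C\delta_p$. This gives the inequality. For the counterexample, take $G=\mathbb F^5$ and $G_u=u^\perp$. Then $\delta_p=0$ and $H(X_{e_1})=\log p$. ∎

**Corollary 11.** *Let $P$ be a co-finite set of primes. Some linear inequality holds in every finite group whose order has all its prime factors in $P$, and fails in an elementary abelian $p$-group for each $p\notin P$.*

*Proof.* Add the inequalities of Theorem 10 for the primes $p\notin P$, on disjoint sets of variables. For a counterexample at $p$, make the variables of the other primes constant. ∎

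Let $\mathcal E$ be the union of $\mathrm{PG}(6,2)$ and $\mathrm{PG}(6,3)$, with their standard bases $e_1,\dots,e_7$ identified. It has $127+1093-7=1213$ points. Joining two characteristics in this way follows an idea of Dougherty, Freiling and Zeger [7].

**Theorem 12.** *There is a constant $C$ such that coset variables indexed by $\mathcal E$, in any finite solvable group, satisfy*
$$H(X_{e_1})\le C\big(\delta_2(X)+\delta_3(X)\big).$$
*This is not an information inequality. Consequently, for every $n\ge1213$, the closed cone generated by the entropy vectors of $n$ subgroups of finite solvable groups is strictly smaller than the closed entropy cone.*

*Proof.* Put $h=H(X_{e_1})$ and $m=[G_{e_1}\cap G_{e_2}:G_{e_1}\cap\dots\cap G_{e_7}]$. A solvable group is both 2-solvable and 3-solvable. By Proposition 9,
$$5h-C\delta_2\le\log m\le\log m_{2'}+\log m_{3'}\le4h+C(\delta_2+\delta_3).$$
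This gives the inequality.

For a counterexample, identify $\{0,1\}^a$ with $\mathrm{GF}(2)^a$ and with a subset of $\mathrm{GF}(3)^b$, where $3^b<3\cdot2^a$. Let $X_{e_1},\dots,X_{e_7}$ be independent and uniform on this set. Let the other variables be the corresponding linear combinations in the two vector spaces.

Both noises vanish, every basis has entropy $7a\log2$, and every variable has entropy at most $a\log2+\log3$. So $\delta_2+\delta_3$ is bounded while $H(X_{e_1})\to\infty$. For $n>1213$, add constant variables. ∎

**Remark 13.** The same conclusion follows for nilpotent groups, for $q$-groups and for all other subclasses of the solvable groups. The constants come from the compactness argument in Lemma 4, and we have not estimated them. We do not claim that 1213 is the least possible number of variables. Nor do we prove an analogue of Corollary 11 for finite sets of primes.

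## 2. Network Coding

As in [19], an *index coding network* has a set of sources, one broadcast message, and a set of receivers. A receiver $(s,Y)$ knows the broadcast and the messages in $Y$, and demands the message $s$. A $(k,n)$-solution uses messages of length $k$ and a broadcast of length $n$. The *capacity* is the supremum of $k/n$ over all solutions.

**Definition 14.** A *group code* over a finite group $G$ is a solution whose messages and broadcast are coset variables of $G$, and whose messages are independent with a common entropy $h>0$. Its *rate* is $h$ divided by the entropy of the broadcast.

A linear $(k,n)$-solution in characteristic $p$ is a group code over an elementary abelian $p$-group, with rate at least $k/n$.

We use two networks, both variants of the matroid networks of [4]. The sources of $\mathcal N_p$ are the $N_p=(p^5-1)/(p-1)$ points of $\mathrm{PG}(4,p)$. The sources of $\mathcal N_{2,3}$ are the points of $\mathcal E$. In each network there is a receiver $(w,\{u,v\})$ for every three distinct collinear points $u,v,w$.

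**Lemma 15.** *Let one of these networks have $N$ sources and geometries of rank $k$. Take a solution with independent messages of entropy $h>0$, and let $(N-k+\eta)h$ be the entropy of its broadcast. Then $\eta\ge0$. Conditionally on the broadcast, the messages satisfy $H(X_{e_1})\ge(1-\eta)h$, and each geometry has defect at most $C\eta h$.*

*Proof.* Given the broadcast, the messages have joint entropy $(k-\eta)h$, and the noise is zero. Any basis of either geometry determines $X_{e_1},\dots,X_{e_k}$, and hence all the messages. Each message has entropy at most $h$. The three assertions follow. ∎

**Applications.**

**Theorem 16.**

(i) *The network $\mathcal N_p$ has capacity $1/(N_p-5)$, attained by a scalar linear code over $\mathrm{GF}(p)$. There is $c_p>0$ such that every group code over a finite group of order prime to $p$ has rate at most $1/(N_p-5+c_p)$.*

(ii) *The network $\mathcal N_{2,3}$ has capacity $1/1206$. There is $c>0$ such that every group code over a finite solvable group has rate at most $1/(1206+c)$.*

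*Proof.* Lemma 15 gives the upper bounds on the capacities.

For (i), fix a vector $u$ on each point. For each point outside the standard basis, broadcast $X_u-\sum_iu_iX_{e_i}$. Each receiver then decodes by the linear relation on its line.

For (ii), take messages in $\{0,1\}^a$. Form the same differences in $\mathrm{GF}(2)^a$ and in $\mathrm{GF}(3)^b$, as in the proof of Theorem 12. Each of the 1206 differences takes at most $a+2$ bits, so the rate tends to $1/1206$.

Now take a group code, and let $G_*$ be the subgroup of its broadcast. Conditionally on the broadcast, the messages have the entropies of the coset variables of the subgroups $G_*\cap G_s$ in $G_*$. If $G$ has order prime to $p$, or is solvable, then so is $G_*$. Theorem 10 or Theorem 12, together with Lemma 15, gives $1-\eta\le C\eta$. So $\eta$ is bounded below by a positive constant. ∎
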